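# When is one response per prompt enough for inference-time alignment?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Wang and Xu proved that a binary reward class is learnable for inference-time alignment exactly when its alignment dimension is finite. Their learner uses two labeled responses per training prompt, and they conjectured that one would suffice. Li et al. confirmed this for learners that may draw extra unlabeled responses at the training prompts, and left open the case where only the training log is available.

We show that in this case the conjecture fails, already with three responses and alignment dimension one. We then show that, over finite response spaces, the pattern behind this example is the only obstruction. It defines a new parameter, the mirror dimension $d$, whose finiteness characterizes learnability. At fixed coverage and confidence, the worst-case sample complexity is $\widetilde\Theta(d/\epsilon^2)$, with only polylogarithmic dependence on the number of responses. A further construction shows that some dependence on this number is unavoidable.

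## 1 Introduction

In inference-time alignment, a fixed reference policy proposes several responses to a prompt, and a learned rule selects one of them. Hanneke, Wang and Xu [HWX26] gave a PAC formulation of this task, in which the binary reward is an unknown member of a class $\mathcal R$. They showed that $\mathcal R$ is learnable if and only if its alignment dimension $d_{\rm ALN}(\mathcal R)$ is finite. At fixed coverage, $\widetilde O(d_{\rm ALN}/\epsilon)$ training prompts suffice.

Their learner is trained on pairs of labeled responses to a common prompt. The log of a deployed model often holds less: one response per prompt, and one bit saying whether it was good. This leads to the open problem of [HWX26, Section 6.1], where the alignment dimension is conjectured to remain the answer.

**Question 1.** *For which reward classes can a good selection rule be learned from one labeled response per prompt?*

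The question has two readings. If the learner may query the reference policy at the training prompts, it can rebuild pairs, and Li et al. [LZS+26] proved the conjecture in that setting. If the training sample is the learner's only input, there are no pairs to rebuild. Li et al. list this offline case as open, and it is the case we study.

Our contributions are as follows. We refute the offline conjecture with a class that is the union of two classes, each learnable with no data. We extract from it the *mirror dimension*, and prove that it answers Question 1 for every finite response space. The upper bound grows only as $\log^2|\mathcal Y|$ in the number of responses, so for a language model it is polynomial in the response length. We also prove that the two quantitative features of the theorem of [HWX26] are lost. The rate $1/\epsilon$ becomes $1/\epsilon^2$, and the sample size cannot be bounded independently of $|\mathcal Y|$.

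## 2 Preliminaries

Let $\mathcal X$ be a prompt space and $\mathcal Y$ a response space. We take both to be countable, to avoid questions of measurability. Let $\mathcal R\subseteq\{0,1\}^{\mathcal X\times\mathcal Y}$ be nonempty. The *accepted set* of $r$ at $x$ is $\{y:r(x,y)=1\}$.

An *environment* consists of a target $r^*\in\mathcal R$, a prompt distribution $\mathcal D_X$ and a reference policy $\pi_{\rm ref}$. It is *$\gamma$-covered* if $\pi_{\rm ref}(\cdot|x)$ gives mass at least $\gamma$ to the accepted set of $r^*$, for $\mathcal D_X$-almost every $x$. The learner receives $m$ independent examples
$$(X_i,\,Y_i,\,r^*(X_i,Y_i)),\qquad X_i\sim\mathcal D_X,\quad Y_i\sim\pi_{\rm ref}(\cdot|X_i),$$
and outputs a selector. The selector is given a fresh $X\sim\mathcal D_X$ and a slate of $k$ independent draws from $\pi_{\rm ref}(\cdot|X)$, and picks one of them. Its *error* is the probability that the picked response has reward $0$.

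**Definition 1 (Single-response learnability).** $\mathcal R$ is *single-response learnable* if, for all $\gamma,\epsilon,\delta\in(0,1)$ and all sufficiently large $k$, there are a sample size $m$ and a learner whose selector has error at most $\epsilon$, with probability at least $1-\delta$, in every $\gamma$-covered environment.

We use two kinds of conditions on a reward $r$ at a prompt $x$:
$$[u]:\ \ r(x,u)=1,\qquad\qquad [u\succ v]:\ \ r(x,u)=1\text{ and }r(x,v)=0 .$$
In this notation, $d_{\rm ALN}(\mathcal R)$ is the largest number of triples $(x_i,a_i,b_i)$ such that every way of choosing $[a_i\succ b_i]$ or $[b_i\succ a_i]$ for each $i$ is satisfied by some reward in $\mathcal R$.

### 2.1 Main results

**Definition 2 (Mirror dimension).** A tuple $(x,a,b,s,t)\in\mathcal X\times\mathcal Y^4$ has two lists of conditions at $x$:
$$\begin{aligned}\text{forward:}&\quad [a\succ b],\quad [s\succ a],\quad [b],\quad [t];\\ \text{mirror:}&\quad [b\succ a],\quad [t\succ b],\quad [a],\quad [s].\end{aligned}$$
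A family of tuples is *mirror shattered* if every choice of one forward condition per tuple is satisfied by some reward in $\mathcal R$, and so is every choice of one mirror condition per tuple. Neither the prompts nor the responses need be distinct. The *mirror dimension* $d_{\rm MIR}(\mathcal R)$ is the supremum of the sizes of such families.

**Remark.** We always have
$$d_{\rm ALN}(\mathcal R)\le d_{\rm MIR}(\mathcal R)\le{\rm VC}(\mathcal R).$$
For the first inequality, take $s=b$ and $t=a$. For the second, the first two forward conditions shatter the points $(x_i,a_i)$. The first inequality is an equality when $|\mathcal Y|=2$, since then $s=b$. It is also an equality when accepted sets have at most one element, since then $[b]$ implies $[b\succ a]$.

**Theorem 1.** *Let $\mathcal Y$ be finite. Then $\mathcal R$ is single-response learnable if and only if $d_{\rm MIR}(\mathcal R)<\infty$. In particular, some class with $|\mathcal Y|=3$ and $d_{\rm ALN}=1$ is not single-response learnable.*

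**Theorem 2.** *Let $d\ge1$.*

*(a) Suppose that $\mathcal Y$ is finite and $d_{\rm MIR}(\mathcal R)\le d$. Let $k_0=\max\{2,\lceil\gamma^{-1}\ln(2/\epsilon)\rceil\}$. For every $k\ge k_0$, it suffices to take*
$$m=O\!\left(\frac{k_0^4}{\gamma}\cdot\frac{d}{\epsilon^2}\,\log^2\frac{2d|\mathcal Y|}{\gamma\epsilon}\,\log\frac2\delta\right).$$

*(b) There is a class with $|\mathcal Y|=3$ and $d\le d_{\rm ALN}\le d_{\rm MIR}\le2d$ with the following property. For every $\epsilon\le1/20$ and every $k$, each learner with $m\le d/(6400\epsilon^2)$ has error above $\epsilon$, with probability above $1/16$, in some $\frac12$-covered environment.*

**Theorem 3.** *There is a class over a countably infinite $\mathcal Y$ that has $d_{\rm MIR}\le6$ and is not single-response learnable.*

Li et al. use a different criterion, the *$\gamma$-shortfall*. It allows all environments, and counts a mistake only at prompts where $\pi_{\rm ref}$ gives mass at least $\gamma$ to the accepted set. Let $\mathcal R^\star$ be obtained from $\mathcal R$ by adding a new response $\star$ that is always accepted.

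**Corollary 1.** *Let $\mathcal Y$ be finite. Then $\mathcal R$ is single-response learnable under the shortfall criterion if and only if $d_{\rm MIR}(\mathcal R^\star)<\infty$.*

## 3 Related works

**Alignment from one reward bit.** The closest work is [LZS+26]. It pairs each logged response with one unlabeled draw from $\pi_{\rm ref}$, and obtains the worst-case rate $\widetilde\Theta(d_{\rm ALN}/\epsilon^2)$ for the shortfall. It ends by asking which structural assumptions restore learnability from offline logs. Our results differ in three ways.

(i) Their learner validates comparators on the rebuilt pairs. Ours has no pairs, and cannot estimate the error of even one fixed comparator.

(ii) Their lower bound allows unlabeled queries, but uses prompts with no good response. Theorem 2(b) holds with coverage $1/2$ at every prompt, for a class that is learnable offline.

(iii) Our Example 1 is their one-block threshold class with an always-accepted response added. We show that it cannot be learned offline at any rate.

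**Learning with multiple correct answers.** Joshi et al. [J+26] study learning from correct demonstrations. Hanneke et al. [HMP+26] characterize it when each input has at most $\ell$ correct labels, through intersections of $\ell+1$ hypotheses. They obtain the rate $\epsilon^{-\ell}$, and separate demonstrations from full-set feedback with three labels. Their learner sees only correct labels and must produce one. Ours also sees rejected responses and only has to select. In our setting the exponent is $2$ however many responses are correct.

**Techniques.** Lemma 1 adapts the disambiguation argument of Alon et al. [AHHM21, Theorem 12] to pairs of rewards. A related counting argument for set-valued classes appears in [HMP+26]. Lemma 3 uses multiplicative weights for specialists [FSSW97]. Our subsampling step resembles local case-control sampling [FH14], and our treatment of the test prompt follows the leave-one-out method [HLW94]. The final tournament is from [HWX26], truncated as in [LZS+26].

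## 4 Examples

We give three examples, one for each negative result. Each uses a random environment in which the policy is drawn independently at different prompts. Recall that if $\mathcal D_X$ is uniform on at least $2(m+1)^2$ prompts, then the training prompts and the test prompt are all distinct with probability at least $3/4$.

### 4.1 Finite alignment dimension is not enough

**Example 1.** Let $\mathcal X=\mathbb N$ and $\mathcal Y=\{\star,a_0,a_1\}$. For $\sigma\in\{0,1\}$, let $\mathcal R_\sigma$ contain all rewards whose accepted set at each prompt is $\{\star\}$, $\{\star,a_\sigma\}$ or $\mathcal Y$. Let $\mathcal R=\mathcal R_0\cup\mathcal R_1$.

Each $\mathcal R_\sigma$ is learnable with no data: prefer $\star$, and then $a_\sigma$. No reward satisfies $[a_0\succ a_1]$ at one prompt and $[a_1\succ a_0]$ at another, so $d_{\rm ALN}(\mathcal R)=1$.

However, any finite family of tuples $(x,a_0,a_1,\star,\star)$ with distinct prompts is mirror shattered. The class $\mathcal R_0$ supplies the forward choices and $\mathcal R_1$ the mirror choices. By Lemma 6 below, $\mathcal R$ is not single-response learnable. The reason is that prompts at which $a_0$ and $a_1$ tie can exactly cancel the evidence from prompts at which they differ.

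### 4.2 The rate $1/\epsilon$ is lost

**Example 2.** Keep $\mathcal Y=\{\star,a_0,a_1\}$, and divide $\mathcal X$ into infinitely many infinite blocks. A reward declares at most $d$ blocks *special* and the others *ordinary*. Its accepted set is $\{\star,a_0\}$ throughout the special blocks. At each other prompt it is any of $\{\star\}$, $\{\star,a_1\}$ and $\mathcal Y$.

*Proof of Theorem 2(b).* Prompts from $d$ different blocks give $d_{\rm ALN}\ge d$.

In a mirror-shattered family, every tuple has $\{a,b\}=\{a_0,a_1\}$. So one of its two lists contains both $[a_0\succ a_1]$ and $[a_1]$. Consider the tuples for which this is the forward list. They lie in different blocks, since these two conditions cannot both hold in one block. Choosing $[a_0\succ a_1]$ for all of them makes all their blocks special, so there are at most $d$ of them. The same applies to the mirror list, and $d_{\rm MIR}\le2d$.

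Let $K=\lfloor1/(20\epsilon)\rfloor$ and $\theta=2/(3K)$. Then $m\le dK^2/4$. Take $d$ groups of $K$ blocks, and let $\mathcal D_X$ be uniform on $N$ prompts from each of these blocks, where $N$ is large. Independently in each group, make no block special with probability $1/2$, and otherwise make one uniformly random block special. Then draw the state of each prompt independently:

| Block | Probability | Accepted set | Policy, uniform on |
|---|---|---|---|
| special | $2/3$ | $\{\star,a_0\}$ | $\{a_0,a_1\}$ |
| special | $1/3$ | $\{\star,a_0\}$ | $\{\star\}$ |
| ordinary | $\theta$ | $\{\star,a_1\}$ | $\{a_0,a_1\}$ |
| ordinary | $2(1-\theta)/3$ | $\{\star\}$ | $\{\star,a_1\}$ |
| ordinary | $(1-\theta)/3$ | $\mathcal Y$ | $\{a_0\}$ |

Every resulting environment is $\frac12$-covered. Averaged over the state, a labeled response from a special block is uniform on $(a_0,1),(a_1,0),(\star,1)$. In an ordinary block, each of these outcomes has probability $(1-\theta)/3$.

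Call a prompt *critical* if its policy is uniform on $\{a_0,a_1\}$. Let $R$ be the part of the selector's error that is incurred at critical prompts.

Condition on the $m+1$ prompts, and suppose that they are distinct. Let $B$ be the block of the test prompt, and let $n_B$ count the training prompts in $B$. Compare two events:

- $E_1$: the block $B$ is special, and the test prompt is critical.
- $E_0$: the group of $B$ has no special block, and the test prompt is critical.

Both have probability $1/(3K)$. Every training sample is at least $(1-\theta)^{n_B}$ times as likely given $E_0$ as given $E_1$. The slate has the same law under both events, and any selection is wrong under one of them. So a mistake at a critical prompt has conditional probability at least $(1-\theta n_B)/(3K)$.

We have $\mathbb E[\theta n_B]=2m/(3dK^2)\le1/6$. For large $N$, a prompt repeats with probability at most $1/12$. Hence $\mathbb E R\ge1/(4K)$.

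Given the special blocks, the expected mass of the critical prompts is at most $2/(3K)+\theta=4/(3K)$. By the law of large numbers, for large $N$ this mass exceeds $2/K$ with probability at most $1/(20K)$. Since $R$ is at most this mass,
$$\frac1{4K}\le\mathbb ER\le\epsilon+\frac2K\Pr(R>\epsilon)+\frac1{20K}.$$
As $\epsilon\le1/(20K)$, we get $\Pr(R>\epsilon)\ge3/40>1/16$. By averaging, this holds in some fixed environment. ∎

With two labeled responses per prompt, the procedure of [HWX26] learns this class from $\widetilde O(d/\epsilon)$ prompts at fixed coverage and confidence.

### 4.3 The size of the response space matters

We use the following theorem of Brukhim et al. [BCD+22, Theorem 2]: *there is a class $\mathcal H\subseteq\mathcal T^{\mathcal X}$ with Natarajan dimension $1$ and infinite DS dimension.*

The first property implies that, given two labels at $x$ and two labels at $x'$, the class cannot realize all four combinations. The second means that there are arbitrarily large finite sets on which the restriction of $\mathcal H$ contains a *pseudo-cube*. This is a finite nonempty family in which every member has, for every coordinate, a neighbor that differs from it in that coordinate alone.

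Projections of pseudo-cubes are pseudo-cubes. We can therefore choose disjoint sets $\mathcal X_n$ of size $n$ carrying pseudo-cubes $\mathcal H_n$. After discarding what is not needed, we may assume that $\mathcal X=\bigcup_n\mathcal X_n$ and that $\mathcal T$ is countable.

For $x\in\mathcal X_n$, group the members of $\mathcal H_n$ by their values off $x$. Each group has some size $g\ge2$, and its members have distinct values at $x$. Split $\mathcal T$ into two parts at random. By pairing up members, the smaller side of the group has expected size at least $\lfloor g/2\rfloor/2\ge g/6$. So we can fix a split $\mathcal T=\mathcal T_0\cup\mathcal T_1$, depending on $x$, with the following property.

(∗) For uniform $h\in\mathcal H_n$, any guess of the part containing $h(x)$ from the other values of $h$ is wrong with probability at least $1/6$.

**Example 3.** Let $\mathcal Y=\mathcal T\cup\{a_0,a_1\}$. A reward has a type $\sigma\in\{0,1\}$ and an underlying $h\in\mathcal H$. At each $x$, its accepted set is any of
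$$\mathcal T_\sigma\cup\{a_\sigma\},\qquad\mathcal T_\sigma\cup\{a_0,a_1\},\qquad\mathcal T_\sigma\cup\{a_0,a_1,h(x)\},\qquad\{h(x)\},$$
where the last is allowed only if $h(x)\in\mathcal T_\sigma$.

*Proof of Theorem 3.* We first show that the class is not learnable. Let $\mathcal D_X$ be uniform on $\mathcal X_n$, with $n\ge2(m+1)^2$. Draw $h\in\mathcal H_n$ and $\sigma$ uniformly and independently. At a prompt $x$ with $u=h(x)\in\mathcal T_w$, draw the state independently:

| Case | Probability | Accepted set | Policy, uniform on |
|---|---|---|---|
| $\sigma=w$ | $2/3$ | $\{u\}$ | $\{u,a_w\}$ |
| $\sigma=w$ | $1/3$ | $\mathcal T_\sigma\cup\{a_0,a_1\}$ | $\{a_{1-w}\}$ |
| $\sigma\ne w$ | $2/3$ | $\mathcal T_\sigma\cup\{a_\sigma\}$ | $\{a_0,a_1\}$ |
| $\sigma\ne w$ | $1/3$ | $\mathcal T_\sigma\cup\{a_0,a_1,u\}$ | $\{u\}$ |

The environment is $\frac12$-covered. For either $\sigma$, the labeled response is uniform on $(u,1),(a_w,0),(a_{1-w},1)$. So, given distinct prompts, the law of the sample depends only on the values of $h$ at the training prompts.

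Given $h$ and the sample, the test policy is uniform on $\{a_0,a_1\}$ with probability $1/3$. In that case the good response is $a_{1-w}$, and selecting it amounts to guessing $w$. By (∗), the expected error is at least $\frac34\cdot\frac13\cdot\frac16=\frac1{24}$, for all $m$ and $k$.

We now bound the mirror dimension. For type $\sigma$, arrange the responses in four levels, from high to low: $\mathcal T_\sigma$, $\{a_\sigma\}$, $\{a_{1-\sigma}\}$, $\mathcal T_{1-\sigma}$. The condition $[u\succ v]$ is impossible when $u$ is on a lower level than $v$. Moreover:

1. Accepting $u\in\mathcal T_{1-\sigma}$ forces $h(x)=u$.
2. If $v\in\mathcal T_\sigma\cup\{a_\sigma\}$, then $[u\succ v]$ forces $h(x)=u\in\mathcal T_\sigma$.

Call a list *$\sigma$-blocked* if, for type $\sigma$, one of its conditions is impossible or two of them force different values of $h(x)$.

We claim that for every tuple and all $\sigma,\sigma'$, the forward list is $\sigma$-blocked or the mirror list is $\sigma'$-blocked. Suppose that neither holds.

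- If $a,b\in\mathcal T_\sigma$, then $[a\succ b]$ and $[s\succ a]$ block the forward list. If $a,b\in\mathcal T_{1-\sigma}$, then $[a\succ b]$ and $[b]$ block it. So $a$ is strictly above $b$ for type $\sigma$, and therefore $\sigma'=1-\sigma$.
- If $b\in\mathcal T_{1-\sigma}$, then rule 2 for type $\sigma'$ gives $t\in\mathcal T_{1-\sigma}\setminus\{b\}$. Then $[b]$ and $[t]$ block the forward list. So $b\notin\mathcal T_{1-\sigma}$, and symmetrically $a\notin\mathcal T_\sigma$.
- Thus $a=a_\sigma$ and $b=a_{1-\sigma}$. Rule 2 gives $s\in\mathcal T_\sigma$ and $t\in\mathcal T_{1-\sigma}$. Then $[s\succ a]$ and $[t]$ block the forward list.

This contradiction proves the claim.

Since $\mathcal H$ has Natarajan dimension $1$, any two $\sigma$-blocked lists admit a choice of conditions that no reward of type $\sigma$ satisfies. Suppose that a mirror-shattered family had four $0$-blocked and four $1$-blocked forward lists. Two disjoint pairs of them would then rule out both types. So for some $\sigma$, at most three forward lists are $\sigma$-blocked. Likewise, for some $\sigma'$, at most three mirror lists are $\sigma'$-blocked. By the claim, the family has at most six tuples. ∎

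For each $n$, the hard environments use finitely many responses. Restricting to these shows that the dependence on $|\mathcal Y|$ in Theorem 2(a) cannot be removed altogether.

## 5 Proof of Theorem 1

For sufficiency we learn a comparator for pairs of responses, in three steps. Suppose that two rewards both fit the data but order two responses oppositely. Section 5.1 shows that one of the two responses then has a label that is rare, as witnessed by a certificate from a short list. Section 5.2 merges all certificates into one score for each label. Section 5.3 uses these scores to find a single comparator that suits every remaining reward. Section 5.4 assembles the learner, and Section 5.5 proves necessity.

In Sections 5.1–5.4, $\mathcal Y$ is finite and $d_{\rm MIR}(\mathcal R)\le d$, with $d\ge1$. Set
$$\Lambda=10\,d\ln^2(9n|\mathcal Y|^4),\qquad\kappa=2\Lambda/\gamma .$$
Sections 5.1–5.3 are deterministic. They fix prompts $x_1,\dots,x_n$, not necessarily distinct, a set $I\subseteq[n]$, and a labeled response $(y_j,\ell_j)$ for each $j\in I$.

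### 5.1 Certifying disagreements between rewards

Enumerate the tuples $(x_j,a,b,s,t)$, indexed by $[n]\times\mathcal Y^4$, as $q_1,\dots,q_M$, where $M=n|\mathcal Y|^4$. Each tuple gives eight conditions on a pair $(r,r')\in\mathcal R^2$: its four forward conditions on $r$, and its four mirror conditions on $r'$. An *exclusion rule* picks one of the eight conditions from every tuple. A pair *obeys* the rule if it violates all the picked conditions.

**Lemma 1.** *There is a set $\Xi$ of exclusion rules with $2n^2|\Xi|\le e^\Lambda$ such that every pair in $\mathcal R^2$ obeys some rule in $\Xi$.*

*Proof.* Say that $V\subseteq\mathcal R^2$ shatters $Q\subseteq[M]$ if every choice of one of the eight conditions of $q_i$, for each $i\in Q$, is satisfied by a pair in $V$. These tuples are then distinct and mirror shattered, so $|Q|\le d$. Let $\Phi_i(V)$ count the subsets of $\{i,\dots,M\}$ shattered by $V$. For nonempty $V$ we have $1\le\Phi_i(V)\le(M+1)^d$.

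Let $V_o$ be the set of pairs in $V$ that satisfy condition $o$ of $q_i$. A set $Q\subseteq\{i+1,\dots,M\}$ shattered by some $V_o$ is shattered by $V$. If all eight sets $V_o$ shatter $Q$, then $V$ also shatters $Q\cup\{i\}$. Hence
$$\sum_{o=1}^8\Phi_{i+1}(V_o)\le7\,\Phi_i(V).$$

Given $(r,r')$, start with $V=\mathcal R^2$ and process $i=1,\dots,M$. Let $o$ be the first condition with $\Phi_{i+1}(V_o)\le\frac78\Phi_i(V)$.

- If the pair violates $o$, pick $o$ and keep $V$.
- Otherwise, replace $V$ by $V_o$, pick any condition of $q_i$ that the pair violates, and record $i$ together with this condition. Such a condition exists because $[a\succ b]$ and $[b]$ are incompatible.

The pair stays in $V$ and obeys the resulting rule. The potential $\Phi_i(V)$ never increases, and each record multiplies it by at most $7/8$. So there are at most $8d\ln(M+1)$ records. The records determine the rule, which gives
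$$|\Xi|\le(8M+1)^{8d\ln(M+1)}\le\exp\big(8d\ln^2(9M)\big).$$
Finally, $\ln(2n^2)\le2\ln^2(9M)$. ∎

Fix $\xi\in\Xi$. Let $\mathcal B_j$ consist of the subsets of $\mathcal Y$ that, as accepted sets, violate all forward conditions picked by $\xi$ from the tuples with index $j$. Define $\mathcal B'_j$ in the same way from the mirror conditions. Put $U_j=\bigcup\mathcal B_j$, $U'_j=\bigcup\mathcal B'_j$, and
$$N_j=\bigcup_{A\in\mathcal B_j:\,A\cap U'_j\ne\emptyset}(\mathcal Y\setminus A),\qquad N'_j=\bigcup_{A\in\mathcal B'_j:\,A\cap U_j\ne\emptyset}(\mathcal Y\setminus A).$$
The *certificate* of $\xi$ lists the observations that it expects to be rare:
$$c_\xi=\{(j,y,1):y\notin U_j\cap U'_j\}\ \cup\ \{(j,y,0):y\notin N_j\cap N'_j\}.$$
A certificate *marks* $y$ at $j$ if it contains $(j,y,0)$ or $(j,y,1)$.

Let $\mathcal C$ consist of all the $c_\xi$ and the empty set. Let $\mathcal C_0$ consist of the members of $\mathcal C$ that contain at most $2\kappa$ of the observations $(j,y_j,\ell_j)$, $j\in I$. Let $\mathcal U$ be the set of all sequences $(U_j)_j$ and $(U'_j)_j$ that arise from $\Xi$. Both $\mathcal C$ and $\mathcal U$ have size at most $2|\Xi|\le e^\Lambda/n^2$.

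Call $r\in\mathcal R$ *plausible* if the following hold.

- (P1) $r(x_j,y_j)=\ell_j$ for all $j\in I$.
- (P2) Suppose that $U\in\mathcal U$ has $y_j\in U_j$ for all $j\in I$ with $\ell_j=1$. Then there are at most $\kappa$ indices $j\in[n]$ for which $r$ accepts no member of $U_j$ at $x_j$.

**Lemma 2.** *For any plausible $r,r'$ there is $c\in\mathcal C_0$ with the following property. Whenever $r$ satisfies $[a\succ b]$ and $r'$ satisfies $[b\succ a]$ at $x_j$, the certificate $c$ marks $a$ or $b$ at $j$.*

*Proof.* Let $(r,r')$ obey $\xi$, and take $c=c_\xi$. The accepted sets of $r$ and $r'$ at $x_j$ belong to $\mathcal B_j$ and $\mathcal B'_j$, respectively.

By (P1), every observed response with label $1$ lies in $U_j\cap U'_j$. So (P2) applies to $r$ with $U'$, and to $r'$ with $U$. Outside at most $2\kappa$ indices, $r$ accepts a member of $U'_j$ and $r'$ accepts a member of $U_j$. At all such indices, an observed response with label $0$ lies in $N_j\cap N'_j$. Thus $c\in\mathcal C_0$.

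Suppose that $r,r'$ order $a,b$ as stated and that neither response is marked. Since $a\in N_j$, some member of $\mathcal B_j$ satisfies $[s\succ a]$ for some $s\in U'_j$. Since $b\in N'_j$, some member of $\mathcal B'_j$ satisfies $[t\succ b]$ for some $t\in U_j$. Also $b\in U_j$ and $a\in U'_j$.

So each forward condition of $(x_j,a,b,s,t)$ is satisfied by a member of $\mathcal B_j$, and each mirror condition by a member of $\mathcal B'_j$. This is impossible, because $\xi$ picks one of these eight conditions. ∎

### 5.2 Scoring the labels

Let $\eta=\Lambda/n$, and give each $c\in\mathcal C$ weight $1$. Process $j=1,\dots,n$ in order. Let $p_j(y,\ell)$ be the fraction of the current weight on certificates that contain $(j,y,\ell)$, and define
$$\psi_j(y,\ell)=\frac{\eta}{\eta+p_j(y,\ell)},\qquad\rho_j(y)=\min\{\psi_j(y,0),\psi_j(y,1)\}.$$
These numbers lie in $[1/(2n),1]$. A small value of $\psi_j(y,\ell)$ indicates that $\ell$ is an unlikely label for $y$.

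If $j\in I$, we then update the weights. Halve the weight of each certificate that contains $(j,y_j,\ell_j)$. Multiply the weight of every other certificate that marks $y_j$ at $j$ by $1+\rho_j(y_j)$. Note that, given the prompts, $\psi_j$ depends only on the observations with index in $I\cap[j-1]$.

**Lemma 3.** *We have*
$$\sum_{j\in I}\frac1{\psi_j(y_j,\ell_j)}\le5n,\tag{1}$$
*and, for every $c\in\mathcal C_0$,*
$$\sum_{j\in I}\rho_j(y_j)\,\mathbf 1[c\text{ marks }y_j\text{ at }j]\le6\kappa.\tag{2}$$

*Proof.* Since $\rho_j(y_j)\,p_j(y_j,1-\ell_j)\le\eta$, an update multiplies the total weight by at most $1+\eta-p_j(y_j,\ell_j)/2$. The final total weight is therefore at most
$$\exp\Big(2\Lambda-\tfrac12\sum_{j\in I}p_j(y_j,\ell_j)\Big).$$
The empty certificate keeps weight $1$, so $\sum_{j\in I}p_j(y_j,\ell_j)\le4\Lambda$. Since $1/\psi_j=1+p_j/\eta$, this gives (1).

Let $c\in\mathcal C_0$. The steps that halve its weight contribute at most $2\kappa$ to (2). Let $\Sigma$ be the contribution of the other steps. Since $1+\rho\ge2^\rho$ on $[0,1]$, the final weight of $c$ is at least $2^{\Sigma-2\kappa}$. It is also at most $e^{2\Lambda}$. Hence $\Sigma\le2\kappa+3\Lambda\le4\kappa$. ∎

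### 5.3 One comparator for all plausible rewards

Fix also a set $J\subseteq[n]\setminus I$ and an unlabeled response $y_j$ for each $j\in J$. A *scenario* $\omega=(r,(b_j)_{j\in J})$ consists of a reward and a second response at each index of $J$. Define
$$w_j(\omega)=\psi_j\big(y_j,r(x_j,y_j)\big)\cdot\mathbf 1\big[r(x_j,b_j)\ne r(x_j,y_j)\ \text{ and }\ \rho_j(y_j)\le\rho_j(b_j)\big],$$
$$\beta_j(\omega,c)=w_j(\omega)\cdot\mathbf 1[c\text{ marks }y_j\text{ or }b_j\text{ at }j].$$
The scenario is *admissible* if $r$ is plausible and
$$\sum_{j\in J}\beta_j(\omega,c)\le52\kappa\quad\text{for every }c\in\mathcal C_0.\tag{3}$$

A predictor $g=(g_j)_{j\in J}$, with $g_j:\mathcal Y\to[0,1]$, guesses the label of $y_j$ from the second response. Its loss is
$$L(g,\omega)=\sum_{j\in J}\frac{w_j(\omega)}{\rho_j(y_j)}\,\big|g_j(b_j)-r(x_j,y_j)\big|.$$

**Lemma 4.** *Some predictor $g$ satisfies, for every admissible $\omega$,*
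$$L(g,\omega)\le\Big(208\,\kappa\sum_{j\in J}\frac1{\rho_j(y_j)}\Big)^{1/2}.$$

*Proof.* We may assume that an admissible scenario exists. Rewards matter only on $x_1,\dots,x_n$, so there are finitely many scenarios, and $L$ is affine in $g$. By the minimax theorem, it suffices to bound $\min_g\mathbb E_{\omega\sim P}L(g,\omega)$ for each distribution $P$ on admissible scenarios.

For two admissible scenarios $\omega,\omega'$, let $c=c(\omega,\omega')$ be the certificate that Lemma 2 gives for their rewards $r,r'$. It does not depend on $j$.

Fix $j\in J$. Write $y=y_j$, $\rho=\rho_j(y)$ and $r(\cdot)=r(x_j,\cdot)$, and let $b,b'$ be the second responses of $\omega,\omega'$ at $j$. Define
$$\lambda_\ell(\omega)=P(\omega)\,w_j(\omega)\,\mathbf 1[r(y)=\ell],\qquad\nu(u)=\min_{\ell\in\{0,1\}}\lambda_\ell(b=u),\qquad v_j=\sum_{u\in\mathcal Y}\nu(u).$$
The best choice of $g_j$ has expected loss $v_j/\rho$ at this index.

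Scale down $\lambda_\ell$ on each event $\{b=u\}$ to obtain a measure $\mu_\ell\le\lambda_\ell$ whose $b$-marginal is $\nu$. Both $\mu_0$ and $\mu_1$ have mass $v_j$ and are at most $w_jP$. Now fix the label $\ell$ with $\psi_j(y,\ell)=\rho$. Then we also have $\mu_\ell\le\rho P$.

Consider the events $H=\{r(b')=1-\ell\}$ and $H'=\{r'(b)=1-\ell\}$. By symmetry they have equal mass under $\mu_\ell\otimes\mu_\ell$. The event $H$ depends on $\omega'$ only through $b'$, so its mass is unchanged when the second factor is replaced by $\mu_{1-\ell}$. Therefore
$$v_j^2\le(\mu_\ell\otimes\mu_\ell)\big((H\cup H')^c\big)+2\,(\mu_\ell\otimes\mu_{1-\ell})(H).\tag{4}$$

Below, $\mathbb E$ denotes expectation under $P\otimes P$.

In the first term of (4), we have $r(b)=r'(b')=1-\ell$ and $r(b')=r'(b)=\ell$. The two rewards order $b,b'$ oppositely, so $c$ marks one of them. Bound the factor whose response is marked by $w_jP$, and the other factor by $\rho P$. This shows that the term is at most $\rho\,\mathbb E[\beta_j(\omega,c)+\beta_j(\omega',c)]$.

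In the second term, we have $r(y)=r'(b')=\ell$ and $r(b')=r'(y)=1-\ell$. The two rewards order $y,b'$ oppositely, so $c$ marks one of them. Bounding the first factor by $\rho P$ and the second by $w_jP$ gives $(\mu_\ell\otimes\mu_{1-\ell})(H)\le\rho\,\mathbb E\beta_j(\omega',c)$.

Dividing (4) by $\rho$, summing over $j$ and using (3), we obtain
$$\sum_{j\in J}\frac{v_j^2}{\rho_j(y_j)}\le\mathbb E\sum_{j\in J}\big(\beta_j(\omega,c)+3\beta_j(\omega',c)\big)\le208\kappa.$$
The Cauchy–Schwarz inequality now bounds $\sum_jv_j/\rho_j(y_j)$ as required. ∎

We fix one such predictor for each value of the prompts, the set $I$ with its labeled responses, and the set $J$ with its unlabeled responses.

### 5.4 Upper bound

The comparator below uses $n-1$ training examples. All its random numbers are drawn once, at training time.

> **Figure 1: The single-response comparator, on input $(x,u,v)$.**
>
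> 1. Choose $i\in[n]$ uniformly. Set $x_i=x$, and place the training examples $(x_j,y_j,\ell_j)$ in the other positions.
> 2. Put each $j\ne i$ in $I$ independently with probability $1/2$. Compute the scores of Section 5.2.
> 3. If $\rho_i(u)>\rho_i(v)$, exchange the names of $u$ and $v$.
> 4. Set $y_i=u$ and put $i$ in $J$. Put each other $j\notin I$ in $J$ independently with probability $\rho_j(y_j)/\psi_j(y_j,\ell_j)$.
> 5. Let $g$ be the predictor of Lemma 4. Choose $u$ with probability $g_i(v)$, and $v$ otherwise.

The *pair error* of a comparator is defined for a fresh prompt and two independent responses from $\pi_{\rm ref}$. It is the probability that their rewards differ and the rejected one is chosen.

**Lemma 5.** *In every $\gamma$-covered environment, this comparator has expected pair error at most $200\sqrt{\Lambda/(\gamma n)}$.*

*Proof.* Condition on $x_1,\dots,x_n$. The position $i$ remains uniform. We analyze an experiment that treats all positions alike.

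At each $j\in[n]$, draw $y_j,y'_j$ independently from $\pi_{\rm ref}(\cdot|x_j)$, and set $\ell_j=r^*(x_j,y_j)$. Put $j$ in $I$ with probability $1/2$. If $j\notin I$, put it in $J$ with probability $\rho_j(y_j)/\psi_j(y_j,\ell_j)$. Let $\omega^*=(r^*,(y'_j)_{j\in J})$.

*Step 1: $r^*$ is plausible with probability at least $1-n^{-2}$.* Condition (P1) always holds. Suppose that $U\in\mathcal U$ contains no accepted response at more than $\kappa$ indices. Each of these indices, independently with probability at least $\gamma/2$, lies in $I$ and has $\ell_j=1$. When this happens, $y_j\notin U_j$. So the premise of (P2) holds for $U$ with probability at most $e^{-\gamma\kappa/2}=e^{-\Lambda}$. Take a union bound over $\mathcal U$.

*Step 2: $\omega^*$ satisfies (3) with probability at least $1-n^{-2}$.* Fix $c\in\mathcal C$, and let
$$F_j=\mathbf 1[j\in J]\,\beta_j(\omega^*,c),\qquad G_j=\mathbf 1[j\in I]\,\rho_j(y_j)\,\mathbf 1[c\text{ marks }y_j\text{ at }j].$$
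Let $\mathbb E_j$ denote expectation given everything at positions before $j$. This information determines $\psi_j$. The probability of entering $J$ turns the factor $\psi_j(y_j,\ell_j)$ in $F_j$ into $\rho_j(y_j)/2$. Also, $F_j$ vanishes unless $\rho_j(y_j)\le\rho_j(y'_j)$. Hence
$$\mathbb E_jF_j\le\tfrac12\,\mathbb E_j\big[\rho_j(y_j)\mathbf 1[c\text{ marks }y_j]+\rho_j(y'_j)\mathbf 1[c\text{ marks }y'_j]\big]=2\,\mathbb E_jG_j .$$

Both variables lie in $[0,1]$, and at most one is nonzero. So $e^{F_j/8-G_j}\le1+F_j/4-G_j/2$, and therefore $\mathbb E\exp\sum_j(F_j/8-G_j)\le1$. By Markov's inequality and a union bound, with probability at least $1-n^{-2}$,
$$\sum_jF_j\le8\sum_jG_j+8\Lambda\quad\text{for all }c\in\mathcal C.$$
For $c\in\mathcal C_0$, inequality (2) bounds the right side by $48\kappa+8\Lambda\le52\kappa$.

*Step 3: the expected loss.* By (1),
$$\mathbb E\sum_{j\in J}\frac1{\rho_j(y_j)}=\mathbb E\sum_{j=1}^n\frac1{2\psi_j(y_j,\ell_j)}=\mathbb E\sum_{j\in I}\frac1{\psi_j(y_j,\ell_j)}\le5n.$$
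The loss never exceeds $2n^2$, and $\omega^*$ is admissible except with probability at most $2n^{-2}$. Lemma 4 and Jensen's inequality give
$$\mathbb E\,L(g,\omega^*)\le\sqrt{1040\,\kappa n}+4\le33\sqrt{\kappa n}.$$

*Step 4: back to the comparator.* Fix $i$. Run Figure 1 with its step 3 omitted, and let $e_i$ be the probability that it errs and $\rho_i(u)\le\rho_i(v)$. The function $\rho_i$ does not depend on the exchangeable pair $(u,v)$. So the actual comparator errs with probability at most $2e_i$.

In the experiment, condition on all responses and on the random numbers at positions other than $i$. Then $i\in J$ with probability $\rho_i(y_i)/(2\psi_i(y_i,\ell_i))$. On this event, $g$ is the predictor computed by the modified run on $(u,v)=(y_i,y'_i)$. This probability cancels the weight $\psi_i(y_i,\ell_i)/\rho_i(y_i)$ in the loss, up to the factor $1/2$. So index $i$ contributes exactly $e_i/2$ to $\mathbb E\,L(g,\omega^*)$.

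Averaging over $i$, the expected pair error is at most
$$\frac4n\,\mathbb E\,L(g,\omega^*)\le132\sqrt{\kappa/n}\le200\sqrt{\Lambda/(\gamma n)}.\qquad∎$$

*Proof of Theorem 2(a).* Let $\zeta=\epsilon/(32k_0^2)$. Choose $n$ so that the bound of Lemma 5 is at most $\zeta$. This is possible with
$$n=O\!\left(\frac{d\,k_0^4}{\gamma\epsilon^2}\log^2\frac{2d|\mathcal Y|}{\gamma\epsilon}\right).$$

Train $T=\lceil32\ln(1/\delta)\rceil$ independent comparators on disjoint samples. Each has pair error at most $8\zeta$ with probability at least $7/8$. By Hoeffding's inequality, at least $3T/4$ of them do so, with probability at least $1-\delta$. On this event, the majority vote errs only if at least $T/4$ of these good comparators err. Its pair error is therefore at most $32\zeta$.

Use the majority vote to compare all pairs among the first $k_0$ candidates, and select a candidate with the most wins. Suppose that some candidate is accepted, that $B$ candidates are rejected, and that every pair with different rewards is ordered correctly. Then each accepted candidate has at least $B$ wins and each rejected one has at most $B-1$, so the selection is accepted. The error is thus at most
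$$(1-\gamma)^{k_0}+\binom{k_0}2\cdot32\zeta\le\epsilon.\qquad∎$$

This proves the sufficiency part of Theorem 1.

### 5.5 Lower bound

In this section $\mathcal Y$ need not be finite.

**Lemma 6.** *Suppose that at least $2(m+1)^2$ tuples with distinct prompts are mirror shattered. Then, for every $k$, each learner with $m$ examples has expected error at least $1/8$ in some $\frac12$-covered environment.*

*Proof.* Let $\mathcal D_X$ be uniform on these prompts. Choose the forward side or the mirror side by one fair coin. Independently for each tuple, draw a row of the following table, in which each policy is uniform on the set shown.

| Probability | Forward condition | Policy | Mirror condition | Policy |
|---|---|---|---|---|
| $1/3$ | $[a\succ b]$ | $\{a,b\}$ | $[b\succ a]$ | $\{a,b\}$ |
| $1/3$ | $[s\succ a]$ | $\{s,a\}$ | $[t\succ b]$ | $\{t,b\}$ |
| $1/6$ | $[b]$ | $\{b\}$ | $[a]$ | $\{a\}$ |
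| $1/6$ | $[t]$ | $\{t\}$ | $[s]$ | $\{s\}$ |

Mirror shattering provides a target that satisfies all the drawn conditions, and the environment is $\frac12$-covered. On either side, averaged over the row, the labeled response is a uniform entry of the list
$$(a,1),\ (a,0),\ (b,1),\ (b,0),\ (s,1),\ (t,1).$$

With probability at least $\frac34\cdot\frac13$, all $m+1$ prompts are distinct and the test prompt has the first row. Given this event, the sample and the slate are jointly independent of the coin. The coin decides which of $a,b$ is accepted, so the selection is wrong with probability $1/2$. Averaging over environments finishes the proof. ∎

*Proof of necessity in Theorem 1.* Suppose that $d_{\rm MIR}(\mathcal R)=\infty$.

First let $d_{\rm ALN}(\mathcal R)=\infty$. By [HWX26, Lemma 4], whenever $d_{\rm ALN}\ge4mk^2$, every learner given $m$ fully labeled slates has error at least $1/8$, with probability at least $2/7$, in some $\frac12$-covered environment. A single-response learner is a special case, so $\mathcal R$ is not learnable.

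Now let $d_{\rm ALN}(\mathcal R)<\infty$. If $p$ tuples of a mirror-shattered family share a prompt $x$, then their points $(x,a_i)$ are shattered in the VC sense. Pairing them up gives $\lfloor p/2\rfloor\le d_{\rm ALN}(\mathcal R)$. So each prompt carries boundedly many tuples, and there are arbitrarily large mirror-shattered families with distinct prompts. Lemma 6 then rules out every $m$ and $k$ at $\gamma=1/2$ and $\epsilon=\delta=1/20$.

The last assertion of Theorem 1 is given by Example 1. ∎

*Proof of Corollary 1.* Suppose that $d_{\rm MIR}(\mathcal R^\star)<\infty$. Replace each labeled training response by $(\star,1)$, independently with probability $1/2$. The result is a sample from a $\frac12$-covered environment for $\mathcal R^\star$. A comparator's pair error in the original environment is at most four times its pair error in this one. The proof of Theorem 2(a), with $\zeta/4$ in place of $\zeta$, then bounds the shortfall by $\epsilon$.

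Conversely, suppose that $d_{\rm MIR}(\mathcal R^\star)=\infty$. Since $d_{\rm ALN}(\mathcal R^\star)=d_{\rm ALN}(\mathcal R)$, the preceding proof reduces the problem to large families with distinct prompts. Their tuples have $a,b\ne\star$.

Modify the table of Lemma 6 as follows. Use only its first three rows, with probabilities $1/2$, $1/4$ and $1/4$. In the second row, let the policy output only the rejected response. No policy now uses $\star$, and on both sides the labeled response is uniform on $\{a,b\}\times\{0,1\}$. Mistakes in the first row count towards the $\frac12$-shortfall, so the same argument applies. ∎

## 6 Discussion

The characterization of [HWX26] needs a second response at the training prompts. By [LZS+26], that response need not be labeled. Without it, learnability over finite response spaces is governed by the mirror dimension, and fast rates are lost even for learnable classes. We leave two problems open.

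### 6.1 Learning over infinite response spaces

For infinite $\mathcal Y$, finite mirror dimension remains necessary, but Theorem 3 shows that it is not sufficient. We do not have a characterization in this case. Example 3 suggests that one should let the auxiliary responses $s,t$ vary over a pseudo-cube. We also do not know the correct dependence on $|\mathcal Y|$ in Theorem 2(a), which is unbounded and at most $\log^2|\mathcal Y|$.

### 6.2 Learning with small coverage

Theorem 2 is tight in $d$ and $\epsilon$ up to logarithmic factors. Its upper bound scales as $\gamma^{-5}$, and we have no matching lower bound. A factor $\gamma^{-4}$ comes from passing through pairwise comparisons, and the remaining factor comes from condition (P2). It would be useful to know whether a learner that handles whole slates can do better.
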